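# Online Bilateral Trade With Any Feedback: Five Regret Rates and a Bound for Thin Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker repeatedly posts a price to a seller and a buyer whose valuations are independent and have bounded densities. Bacchiocchi et al. [2025] obtain regret $\tilde O(T^{2/3})$ under asynchronous feedback, in which the seller is consulted only after the buyer says yes. We improve this theorem in two directions. First, in the same model, we obtain regret $\tilde O(\mathrm{OPT}^{2/3})$, where $\mathrm{OPT}\le T$ is the unknown total gain from trade of the best fixed price. This is optimal up to logarithmic factors at every scale of $\mathrm{OPT}$. Second, we determine exactly which feedback suffices for the rate $T^{2/3}$. For every finite, possibly randomized channel from the agents' two answers to the broker, the minimax regret is $\tilde\Theta(T^\alpha)$ with $\alpha\in\{2/3,3/4,4/5,5/6,1\}$. All five exponents occur, and an explicit geometric test tells them apart.

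## 1 Introduction

Bilateral trade asks how a broker should mediate between a seller who owns an object and a buyer who wants it, when both valuations are private. In general, no incentive-compatible and individually rational mechanism realizes every beneficial trade without a subsidy [Myerson and Satterthwaite, 1983]. Posting one price to both agents gives up some of these trades but meets the other requirements.

Cesa-Bianchi et al. [2024a] study how to learn this price over $T$ rounds. With independent valuations and bounded densities, the minimax regret has order $T^{2/3}$ if the broker hears both answers (*two-bit* feedback). Learning is impossible if the broker hears only whether a trade took place (*one-bit* feedback). Bacchiocchi et al. [2025, Theorem 1] show that regret $\tilde O(T^{2/3})$ survives under *asynchronous* feedback, which hides the seller's answer whenever the buyer declines.

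Their theorem leaves two matters unresolved. It is uninformative in thin markets, where the best price earns at most $T^{2/3}$ in total. Moreover, the evidence that asynchronous feedback is minimal consists of a comparison with two other models. We therefore ask:

*Can the regret scale with the gains available in the market instead of the horizon?*

*Exactly which kinds of feedback permit the rate $T^{2/3}$, and what do the others permit?*

**Our Results** We answer both questions.

- Under asynchronous feedback, one algorithm has regret $\tilde O(\mathrm{OPT}^{2/3})$ on every instance (Theorem 1). It knows neither $\mathrm{OPT}$ nor the density bound. It collects a $1-o(1)$ fraction of $\mathrm{OPT}$ once $\mathrm{OPT}$ exceeds a polylogarithmic threshold, whereas the earlier guarantee needs $\mathrm{OPT}\gg T^{2/3}$. Theorem 3(i) gives a matching lower bound.
- Every feedback channel has minimax regret of order $T^{2/3}$, $T^{3/4}$, $T^{4/5}$, $T^{5/6}$ or $T$, up to logarithmic factors (Theorems 2 and 3(ii)). Definition 1 says which.

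For example, the rate $T^{2/3}$ persists if each asynchronous signal is secretly replaced by a uniformly random one with probability $0.99$. If the broker hears only *how many* agents accepted, the rate is $T^{5/6}$. Among deterministic channels, only two-bit feedback and the two asynchronous protocols attain $T^{2/3}$.

### 1.1 Challenges and Techniques

The expected gain of a price combines the agents' acceptance probabilities with two integrals of these probabilities. As in the scouting approach of Cesa-Bianchi et al. [2024a], we estimate the integrals first and compare prices afterwards. We also use an observation of Bacchiocchi et al. [2025]: the seller is hard to observe only where errors about the seller receive little weight.

In a thin market, a uniform grid fine enough to resolve the optimum has too many points. We instead estimate the *square root* of the expected gain. Its increments are dominated by those of a monotone function that is equally easy to estimate and has range $\tilde O(\sqrt{\mathrm{OPT}/T})$. Bisecting according to this function produces few candidates.

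For a general channel, the acceptance probabilities are nonlinear functions of the signal distribution, and direct estimates of their integrals are too biased. Multilevel sampling reduces this bias. In the only delicate case, inverting the channel is unstable along a single line in the plane of acceptance probabilities. The way this line meets the unit square governs the rate.

### 1.2 Related Works

The closest works are Bacchiocchi et al. [2025] and Cesa-Bianchi et al. [2024a]. Rates for particular feedback models are also known against smoothed adversaries [Cesa-Bianchi et al., 2024b] and under global budget balance [Bernasconi et al., 2024, Chen et al., 2026, Jin, 2026]. In particular, Chen et al. [2026] reach $\tilde O(T^{2/3})$ for independent valuations with one bit by posting two different prices. We always post one. Our classification is in the spirit of the one for finite partial monitoring [Bartók et al., 2014], which has no rate strictly between $T^{2/3}$ and $T$.

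Several of our tools are borrowed. Successive elimination is due to Even-Dar et al. [2006], and adaptive refinement follows Kleinberg et al. [2008]. Refinement has recently been applied to trade by Bachoc et al. [2026] and, with a splitting rule sensitive to the trade probability, by Bacchiocchi et al. [2026]. Our integral estimator is a multilevel Monte Carlo estimator for nested expectations [Giles, 2015, Lemaire and Pagès, 2017]. Guarantees relative to the optimum are familiar in one-sided pricing [Blum and Hartline, 2005], and logarithmic comparisons between fixed prices and the first best appear in Colini-Baldeschi et al. [2017]. Most of our lower bounds extend the idea of Cesa-Bianchi et al. [2024a] that informative prices can be made costly.

## 2 Preliminaries

### 2.1 Bilateral Trade

The pairs $(S_t,B_t)$ are i.i.d. copies of $(S,B)$. The valuations $S,B\in[0,1]$ are independent and have densities at most $L$. Let $\mathcal D_L$ denote this class of instances. Define
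$$F(p)=\mathbb P[S\le p],\quad G(p)=\mathbb P[B\ge p],\quad A(p)=\int_p^1G,\quad C(p)=\int_0^pF.$$
We call points of $[0,1]^2$ *states* and write $s(p)=(F(p),G(p))$. An instance is thus a path from $(0,1)$ to $(1,0)$ with monotone, $L$-Lipschitz coordinates.

The expected gain from trade is $g(p)=\mathbb E[(B-S)\mathbb I\{S\le p\le B\}]$. Splitting $B-S$ at $p$ gives the decomposition of Cesa-Bianchi et al. [2024a, Lemma 1], which we also differentiate:
$$g=FA+GC,\qquad g'=F'A+G'C\quad\text{a.e.}\tag{1}$$
Note that $A\le G$ and $g\le FG$. The two terms of $g'$ have opposite signs, so
$$|g(p)-g(q)|\le\|s(p)-s(q)\|_\infty\le L|p-q|.\tag{2}$$
Let $g^\star=\max g$, $\Delta(p)=g^\star-g(p)$ and $\mathrm{OPT}=Tg^\star$. The first-best gain $\Phi=\mathbb E[(B-S)_+]=\int_0^1FG$ satisfies, for every $p$,
$$g^\star\le\Phi\le g(p)+(1-F(p))+(1-G(p)).\tag{3}$$

### 2.2 What the Broker Hears: Feedback Channels

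A *channel* $W$ assigns to each $(i,j)\in\{0,1\}^2$ a distribution $W(\cdot\mid i,j)$ on a finite set $\mathcal Z$. It is known to the learner. Signals that are never emitted are deleted from $\mathcal Z$.

> **Online Protocol.** In each round $t=1,\dots,T$, the learner posts $P_t\in[0,1]$ and observes only a fresh draw from $W(\cdot\mid\mathbb I\{S_t\le P_t\},\mathbb I\{B_t\ge P_t\})$.

The asynchronous channel reports $(ij,j)$.

At state $(x,y)$, signal $z$ has probability $w_z(x,y)$, the bilinear extension of $W(z\mid\cdot,\cdot)$. Let $V=\operatorname{span}\{w_z\}\subseteq\operatorname{span}\{1,x,y,xy\}$. This space contains $1$, and its dimension is the rank of the matrix $W$. If the rank is three, there is a vector $(a,b,c)\ne0$, unique up to scale, such that
$$V=\{\phi_0+\phi_1x+\phi_2y+\phi_3xy:\ a\phi_1+b\phi_2+c\phi_3=0\}.$$
In that case put $u=bx+ay-c$ and $v=bx-ay$. Direct expansion shows that every $\phi\in V$ satisfies
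$$\phi(s+t(a,b))-\phi(s)=\phi_3\,t\,(u(s)+tab).\tag{4}$$
The *critical set* is $\ell=\{s\in[0,1]^2:u(s)=0\}$. It is empty, a single corner, or a nondegenerate segment. A corner $(i,j)$ is *noisy* if $W(z\mid i,j)>0$ for every $z$.

**Definition 1.** Set $\alpha(W)=2/3$ if $W$ has rank four, and $\alpha(W)=1$ if it has rank at most two. For rank three, use the following table.

| Critical set $\ell$ | $\alpha(W)$ |
|---|---|
| empty, the edge $x=0$, the edge $y=0$, the corner $(0,0)$, or a corner that is not noisy | $2/3$ |
| the corner $(1,1)$, if noisy | $3/4$ |
| the corner $(0,1)$ or $(1,0)$, if noisy | $4/5$ |
| a segment with $ab<0$ (positive slope) | $5/6$ |
| any other segment | $1$ |

**Regret** The regret is $R_T=\mathbb E\sum_{t\le T}\Delta(P_t)$. The minimax regret is its smallest achievable supremum over $\mathcal D_L$.

## 3 Algorithm

This section and the next concern the asynchronous channel.

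### 3.1 Additional Notation

Let $\Lambda=\ln|\mathcal Z|+3\ln(eT)$, $\delta_j=2^{-j}$ and $r_j=8\delta_j$. If $\hat w$ is the mean of $m$ independent Bernoulli variables with mean $w$, then
$$|\sqrt{\hat w}-\sqrt w|\le\sqrt{\Lambda/m}\quad\text{with probability at least }1-2e^{-\Lambda}.\tag{5}$$
This follows from Chernoff's bound and $\mathrm{kl}(q,w)\ge(\sqrt q-\sqrt w)^2$.

Given $\gamma\in(0,1]$, define
$$h=\sqrt g,\qquad\Psi(t)=\int_0^t\min\{1,\sqrt\gamma/\lambda\}\,d\lambda,\qquad\tau=h-2\Psi(\sqrt G).$$
For the asynchronous channel, $\lesssim$ hides absolute constants. For general channels, the constants may depend on $W$ and $L$. Every algorithm halts when the horizon is reached.

### 3.2 Algorithm Description

The learner observes sellers through *sweeps*. A sweep of size $N$ draws $N$ independent uniform prices and visits them in increasing order. It repeats each price until a buyer accepts, and then records the seller's answer. The sweep *covers* $p$ if it records an answer for every drawn price that is at most $p$. In that case, $\hat C_N(p)$ is the number of positive answers at those prices, divided by $N$.

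To *measure* $p$ in stage $j$, the learner posts it $\lceil\Lambda\delta_j^{-2}\rceil$ times. Let $\hat y$ be the fraction of buyers who accept. Let $\hat x$ be the fraction of consulted sellers who accept, or zero if none is consulted. Given estimates $\hat A,\hat C$, set
$$\hat h(p)=\sqrt{\hat x\hat A(p)+\hat y\hat C(p)},\qquad\hat\tau(p)=\hat h(p)-2\Psi(\sqrt{\hat y}).$$

**Algorithm 1** (input: $T$)

1. *Calibration.* Post uniform prices until at least $4\Lambda$ trades have occurred. With $\hat w$ the observed trade frequency, set $\gamma=\min\{1,9\hat w/4\}$. Let $\varepsilon=\delta_J$ be the largest power of two not exceeding $(\sqrt\gamma/T)^{1/3}$, and let $n=\lceil\Lambda\varepsilon^{-2}\rceil$.
2. *Exploration.*
   - Post $n$ uniform prices. Let $\hat A(p)$ be the fraction of these rounds in which the price is at least $p$ and the buyer accepts.
   - For each $N\in\{1,2,4,\dots\}$ with $N\le n$, run a sweep of size $N$, aborting it after $4n$ rounds. Let $\hat C(p)=\hat C_N(p)$ for the largest sweep covering $p$, or zero if there is none.
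3. *Elimination.* Start with the single active interval $[0,1]$. In stage $j=0,\dots,J$:
   - Measure each endpoint of an active interval once.
   - While some active $[p,q]$ has $\hat\tau(q)-\hat\tau(p)>3r_j$, replace it by its halves and measure the midpoint.
   - Let $H$ be the largest $\hat h$ at a left endpoint of an active interval. Discard each $[p,q]$ with $\hat h(p)<H-7r_j$.
4. Post any price in an active interval until the end.

## 4 Regret Analysis

### 4.1 Control the Number of Candidate Prices

The first lemma explains the splitting rule.

**Lemma 1.** *If $\gamma\ge g^\star$, then $\tau(1)-\tau(0)=2\Psi(1)$ and, for $p\le q$,*
$$|h(q)-h(p)|\le\tau(q)-\tau(p)\le3\sqrt{L(q-p)}.$$

*Proof.* Put $h_2=-\Psi(\sqrt G)$, which is nondecreasing, and $h_1=h+h_2$. Where $g>0$ we have $G>0$, so $h$ and $\sqrt G$ are locally Lipschitz. There, (1), $h\ge\sqrt{GC}$ and $C\le\min\{1,\gamma/G\}$ give almost everywhere
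$$h'\ge\frac{CG'}{2h}\ge\sqrt C\,(\sqrt G)'\ge\min\{1,\sqrt{\gamma/G}\}(\sqrt G)'=-h_2'.$$
Thus $h_1$ is nondecreasing on the closure of each component of $\{g>0\}$. If $h(p)=0$, then $h_1(q)\ge h_1(p)$ for all $q\ge p$ as well. Hence $h_1$ is nondecreasing on $[0,1]$.

The first inequality follows from $h=h_1-h_2$ and $\tau=h_1+h_2$. The second holds because $g,G$ are $L$-Lipschitz and $\Psi$ is $1$-Lipschitz. Finally, $h(0)=h(1)=0$, $G(0)=1$ and $G(1)=0$. ∎

### 4.2 Define a Clean Event

Let $\mathcal E$ be the intersection of the following events.

- $\mathcal E_1$: after each calibration round, the trade frequency satisfies the inequality in (5) with $w=\Phi$.
- $\mathcal E_2$: if exploration finishes, then $|\sqrt{\hat A}-\sqrt A|\le2\varepsilon$ and $\sqrt G\,|\sqrt{\hat C}-\sqrt C|\le3\varepsilon$ on all of $[0,1]$.
- $\mathcal E_3$: every completed measurement of a price $p$ in stage $j$ has $|\sqrt{\hat y}-\sqrt{G(p)}|\le\delta_j$ and $|\sqrt{\hat x\hat y}-\sqrt{F(p)G(p)}|\le\delta_j$.

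**Lemma 2.** $\mathbb P[\mathcal E]\ge1-O(1/T)$.

All proofs missing from the main text are in the appendix.

### 4.3 Bound the Regret

**Lemma 3.** *Suppose that $g^\star\ge1/T$ and that $\mathcal E$ holds. Then calibration incurs regret at most $11\Lambda$. If it finishes, $g^\star\le\gamma\le9\Lambda g^\star$. Each measurement in stage $j$ estimates both $h$ and $\tau$ to within $r_j$.*

**Theorem 1.** *Under asynchronous feedback, for every $T$, every $L$ and every instance in $\mathcal D_L$, Algorithm 1 satisfies*
$$R_T=O\big(\ln^4(eLT)\cdot\mathrm{OPT}^{2/3}\big),$$
*with an absolute constant.*

*Proof.* Since $R_T\le\mathrm{OPT}$, we may assume $\mathrm{OPT}\ge1$. The complement of $\mathcal E$ contributes $O(1)$, so we work on $\mathcal E$. By Lemma 3 we may assume that calibration finishes. From $\gamma\ge1/T$ we get
$$\frac1{2\sqrt T}\le\varepsilon\le\sqrt\gamma,\qquad\Psi(1)=\sqrt\gamma\,\ln(e/\sqrt\gamma)\le\Lambda\sqrt\gamma.$$
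Exploration lasts $O(\Lambda^2\varepsilon^{-2})$ rounds, each with regret at most $\gamma$.

*Quality of the candidates.* Let $h^\star=\sqrt{g^\star}$. After the splitting in stage $j$, Lemmas 1 and 3 show that $h$ varies by at most $5r_j$ on each active interval. An active interval $[p,q]$ containing a maximizer has $\hat h(p)\ge h^\star-6r_j$, while $H\le h^\star+r_j$. This interval therefore survives, so by induction a maximizer is always active.

Consequently, every surviving interval has $\hat h\ge h^\star-13r_j$ at its left endpoint, and $h\ge h^\star-19r_j$ throughout. Since $\Delta\le2h^\star(h^\star-h)$, prices posted in stage $j$ have $\Delta\lesssim\sqrt\gamma\,\delta_j$. For $j=0$ this is trivial. The final price has $\Delta\lesssim\sqrt\gamma\,\varepsilon$.

*Number of candidates.* On an interval split in stage $j$, the function $\tau$ increases by more than $r_j\ge8\varepsilon$. By Lemma 1, the interval has length more than $1/(LT)$. Splits therefore occur at no more than $D=1+\log_2(LT)$ dyadic depths. At each depth, stage $j$ makes at most $2\Psi(1)/r_j$ splits. Summing over stages up to $j$ shows that stage $j$ measures $O(1+D\Lambda\sqrt\gamma/\delta_j)$ prices.

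The total regret is thus at most a constant times
$$\Lambda+\frac{\Lambda^2\gamma}{\varepsilon^2}+\sum_{j=0}^J\Big(1+\frac{D\Lambda\sqrt\gamma}{\delta_j}\Big)\frac{\Lambda\sqrt\gamma}{\delta_j}+T\sqrt\gamma\,\varepsilon\ \lesssim\ \frac{D\Lambda^2\gamma}{\varepsilon^2}+T\sqrt\gamma\,\varepsilon\ \lesssim\ D\Lambda^2(\gamma T)^{2/3}.$$
The bound $\gamma\le9\Lambda g^\star$ finishes the proof. ∎

## 5 Arbitrary Channels

### 5.1 Invert the Channel

Set $\kappa=0$ if $\ell$ is the edge $y=0$, $\kappa=1$ if it is the edge $x=0$, and $\kappa=1/2$ in all other cases. For $\delta\in(0,1]$, call $(\hat x,\hat y)$ *$\delta$-accurate for* $(x,y)$ if
$$y|\hat x-x|\le\delta,\quad x|\hat y-y|\le\delta,\quad|\hat x-x|\le\delta^\kappa,\quad|\hat y-y|\le\delta^{1-\kappa}.$$
This holds in particular when both coordinates are within $\delta$. Define
$$d(s,s')=\max_z\big|\sqrt{w_z(s)}-\sqrt{w_z(s')}\big|.$$

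**Lemma 4.** *There is $c_W>0$ such that, for all states $s,s'$, with $d=d(s,s')$:*

1. *If $\alpha(W)=2/3$ and $d\le c_W\delta$, then $s$ is $\delta$-accurate for $s'$.*
2. *If $\alpha(W)\in\{3/4,4/5\}$ and $d\le c_W\delta\max\{\delta,|u(s)|\}$, the same conclusion holds.*
3. *If $W$ has rank three and $ab\ne0$, then $|v(s)-v(s')|\lesssim d$ and $|u(s)^2-u(s')^2|\lesssim d$.*

### 5.2 Algorithm Description

A *block* is a run of rounds at one price $p$. After $m$ rounds of a block, with empirical signal frequencies $\hat w_z$, the confidence set is
$$\mathcal S_m=\Big\{s\in[0,1]^2:\ \max_z\big|\sqrt{w_z(s)}-\sqrt{\hat w_z}\big|\le\sqrt{\Lambda/m}\Big\}.$$
We use two kinds of block, breaking ties lexicographically.

- $\mathrm{Sample}(p,m)$ runs for $m$ rounds and returns a point of $\mathcal S_m$, or any state if this set is empty.
- $\mathrm{Probe}(p,\delta)$ runs until some state is $\delta$-accurate for every point of $\mathcal S_m$, and returns that state.

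Suppose $\alpha(W)<1$. Put $k=1/(1-\alpha(W))\in\{3,4,5,6\}$, $J=\lfloor k^{-1}\log_2T\rfloor$, $\varepsilon=\delta_J$ and $\mathcal P=\{0,\varepsilon,2\varepsilon,\dots,1\}$.

**Algorithm 2** (for $k\le5$)

1. *Thinning, only if $k=4$.* For each $p\in\mathcal P$, obtain $s_p=\mathrm{Sample}(p,\lceil\Lambda\varepsilon^{-2}\rceil)$ and give $p$ the label $\lfloor(v(s_p)-v(1,1))/\varepsilon\rfloor$. Keep one price per label.
2. *Exploration.* For $j=0,\dots,J$, draw $n_j=\lceil18(J+1)\Lambda4^{J-j}\rceil$ independent uniform prices $Q_{j,i}$. Compute
$$(D^x_{j,i},D^y_{j,i})=\mathrm{Probe}(Q_{j,i},\delta_j)-\mathrm{Probe}(Q_{j,i},\delta_{j-1}),$$
omitting the second term when $j=0$. Set
$$\hat C(p)=\sum_{j,i}\frac{D^x_{j,i}}{n_j}\mathbb I\{Q_{j,i}\le p\},\qquad\hat A(p)=\sum_{j,i}\frac{D^y_{j,i}}{n_j}\mathbb I\{Q_{j,i}\ge p\}.$$
3. *Elimination.* In stage $j=0,\dots,J$, compute $(\hat x,\hat y)=\mathrm{Probe}(p,\delta_j)$ and $\hat g(p)=\hat x\hat A(p)+\hat y\hat C(p)$ for each remaining grid price. Keep those within $20\delta_j$ of the largest estimate.
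4. Post any remaining price until the end.

For $k=6$, the signals at one price do not reveal the sign of $u$. We recover it by comparing prices. Normalize so that $b>0>a$.

**Algorithm 3** (for $k=6$)

1. For each $p\in\mathcal P$, obtain $s_p=\mathrm{Sample}(p,\lceil\Lambda\varepsilon^{-4}\rceil)$. Let $p_0$ minimize $|u(s_p)|$.
2. Define $\hat s(p)\in\mathbb R^2$ by $v(\hat s(p))=v(s_p)$ and $u(\hat s(p))=\pm|u(s_p)|$, taking the minus sign exactly when $p\le p_0$.
3. Estimate $g$ on $\mathcal P$ by substituting $\hat s$ into (1), with Riemann sums for the integrals. Post the maximizer until the end.

### 5.3 Bound the Regret

Let $\mathcal E'$ be the event that $s(p)\in\mathcal S_m$ after every round of every block and that, if the exploration of Algorithm 2 finishes, every grid price satisfies
$$|\hat C(p)-C(p)|\le2\min\Big\{\frac\varepsilon{G(p)},\varepsilon^\kappa\Big\},\qquad|\hat A(p)-A(p)|\le2\min\Big\{\frac\varepsilon{F(p)},\varepsilon^{1-\kappa}\Big\}.\tag{6}$$
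Division by zero is read as $+\infty$.

**Lemma 5.** $\mathbb P[\mathcal E']\ge1-O(1/T)$.

**Theorem 2.** *For every channel $W$ there is an algorithm with $R_T=O_{W,L}\big(T^{\alpha(W)}\ln^4(eT)\big)$ on $\mathcal D_L$.*

*Proof.* The case $\alpha(W)=1$ is trivial. Otherwise, by Lemma 5 it suffices to bound the regret on $\mathcal E'$ by $O(\Lambda^4\varepsilon^{1-k}+T\varepsilon)$. On this event, every point of $\mathcal S_m$ is within $d$-distance $2\sqrt{\Lambda/m}$ of $s(p)$. For rank three, write $U(p)=u(s(p))$.

**Case $k\le5$.** Every completed probe returns a state that is $\delta$-accurate for $s(p)$. By Lemma 4, its length is
$$O(\Lambda\delta^{-2})\ \text{ if }k=3,\qquad O\big(\Lambda\delta^{-2}\max\{\delta,|U(p)|\}^{-2}\big)\ \text{ if }k\in\{4,5\}.\tag{7}$$
If $k=4$, then $ab>0$ and $|U|=|b|(1-F)+|a|(1-G)$, so (3) gives $\Delta\lesssim|U|$. In all three cases, a probe therefore incurs regret $O(\Lambda\delta^{1-k})$. Exploration costs at most a constant times
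$$\sum_jn_j\Lambda\delta_j^{1-k}\lesssim\Lambda^3\varepsilon^{-2}\sum_j\delta_j^{3-k}\lesssim\Lambda^4\varepsilon^{1-k}.$$

Thinning takes $O(\Lambda\varepsilon^{-3})$ rounds and, by Lemma 4, estimates $v(s(p))$ to within $O(\varepsilon)$. Since $ab>0$ and $F,G$ move in opposite directions,
$$|v(s(p))-v(s(q))|=|b||F(p)-F(q)|+|a||G(p)-G(q)|.$$
By (2), prices with equal labels have gains within $O(\varepsilon)$, so an $O(\varepsilon)$-optimal price is kept. Also $|v(s(p))-v(1,1)|\le|U(p)|$, so a price with label $i$ has $\max\{\varepsilon,|U(p)|\}\gtrsim(1+|i|)\varepsilon$. Hence
$$\sum_{p\text{ kept}}\max\{\varepsilon,|U(p)|\}^{-2}\lesssim\varepsilon^{-2}.\tag{8}$$

In elimination stage $j$, accuracy, (6) and $A\le G$ give
$$|\hat x\hat A-FA|\le F|\hat A-A|+A|\hat x-F|+|\hat x-F||\hat A-A|\le2\varepsilon+\delta_j+2\delta_j^\kappa\varepsilon^{1-\kappa}\le5\delta_j.$$
The other product is symmetric, using $C\le F$, so $|\hat g-g|\le10\delta_j$. The best candidate is thus never removed, and the survivors are within $40\delta_j$ of it. Prices posted in stage $j$ have $\Delta\lesssim\delta_j$, and the final price has $\Delta\lesssim\varepsilon$.

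By (7), elimination costs $O(\varepsilon^{-1}\sum_j\Lambda\delta_j^{2-k})$ when $k\in\{3,5\}$. By (7) and (8), it costs $O(\varepsilon^{-2}\sum_j\Lambda\delta_j^{-1})$ when $k=4$. Both quantities are $O(\Lambda\varepsilon^{1-k})$.

**Case $k=6$.** Sampling takes $O(\Lambda\varepsilon^{-5})$ rounds. By Lemma 4, it estimates $v(s(p))$ and $|U(p)|$ to within $O(\varepsilon)$. The function $U$ is nondecreasing and Lipschitz. It has a zero, because $U(0)$ and $U(1)$ are the minimum and maximum of $u$ on the square. Hence $|U(p_0)|\lesssim\varepsilon$.

If the algorithm chooses the wrong sign at $p$, then $U(p)$ lies between $0$ and $U(p_0)$, so the error is still $O(\varepsilon)$. Since $(u,v)$ are affine coordinates, $\|\hat s(p)-s(p)\|_\infty\lesssim\varepsilon$ on the grid. The estimates of $g$ have error $O(\varepsilon)$, and the selected price has $\Delta\lesssim\varepsilon$. ∎

## 6 Lower Bounds

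One construction handles all cases but one. We vary the instance only on a window $I=[2/7,3/7]$ of poor prices. The integral of $F$ over this window decides which of two other prices is optimal.

Fix states $s^\pm=(x^\pm,y^\pm)$ such that
$$\rho:=(1-x^+)y^+/56>0,\qquad x^-\le x^+,\qquad0\le y^--y^+\le\rho.$$
A *window path* is a map $\pi=(\pi_1,\pi_2):I\to[0,1]^2$ from $s^-$ to $s^+$ with monotone, $7$-Lipschitz coordinates. Write $w(s)=(w_z(s))_z$.

**Lemma 6.** *Let $\Gamma_-,\Gamma_+$ be finite nonempty families of window paths. Suppose that, for some $\mu$ and $\eta>0$, we have $\int_I\pi_1\le\mu-\eta$ on $\Gamma_-$ and $\int_I\pi_1\ge\mu+\eta$ on $\Gamma_+$. Suppose also that some continuous $\bar s:I\to[0,1]^2$ satisfies*
$$\frac1{|\Gamma_\pm|}\sum_{\pi\in\Gamma_\pm}\mathrm{KL}\big(w(\bar s(p))\,\|\,w(\pi(p))\big)\le\iota$$
*for every $p\in I$ and both signs. Then every algorithm has $R_T\ge\frac\rho{50}\min\{\eta T,1/\iota\}$ on some instance in $\mathcal D_7$ with $g^\star\le y^-$.*

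**Theorem 3.** *Let $L\ge7$.*

*(i) Under asynchronous feedback, for every $\theta\in[1/T,1]$, every algorithm has $R_T=\Omega((\theta T)^{2/3})$ on some instance in $\mathcal D_L$ with $\mathrm{OPT}\le\theta T$.*

*(ii) For every channel $W$, the minimax regret over $\mathcal D_L$ is $\Omega_W(T^{\alpha(W)})$ as $T\to\infty$.*

Theorems 2 and 3 show in which sense asynchronous feedback is minimal.

**Corollary 1.** *Fix $L\ge7$.*

1. *Of the fifteen deterministic channels, exactly three have minimax regret $\tilde\Theta(T^{2/3})$: two-bit feedback, and asynchronous feedback with either agent asked first. Reporting the number of acceptances gives $\tilde\Theta(T^{5/6})$. The other eleven give $\Theta(T)$.*
2. *Passing the asynchronous signal through a stochastic matrix preserves the rate $\tilde\Theta(T^{2/3})$ if the matrix has rank three. Otherwise the minimax regret is linear.*
3. *All five exponents occur with three signals. Every channel with at most two signals has linear minimax regret.*

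*Proof.* Deterministic channels are partitions of the four corners. One has rank four, and eight have rank at most two. Each of the other six merges two corners $(i,j)$ and $(i',j')$, so $(a,b,c)=(i-i',j-j',ij-i'j')$. Their critical sets lie on $y=0$, $x=0$, $x=y$, $y=1$, $x=1$ and $x+y=1$. This proves the first claim.

A matrix of rank three preserves $V=\operatorname{span}\{1,y,xy\}$, and a matrix of smaller rank leaves a channel of rank at most two. This proves the second.

For the third, the rank is at most $|\mathcal Z|$, so it remains to realize $3/4$ and $4/5$. Take $w=\frac18(2+\phi,\,2+\psi,\,4-\phi-\psi)$. The choice $(\phi,\psi)=(x-y,(1-x)(1-y))$ gives the noisy critical corner $(1,1)$. The choice $(x+y,x(1-y))$ gives the noisy critical corner $(0,1)$. ∎

## 7 Conclusions, Limitations, and Future Research

Under asynchronous feedback, the horizon in the $T^{2/3}$ bound can be replaced by the optimal total gain from trade. Asynchronous feedback also belongs to an explicitly described family of channels with rate $T^{2/3}$, and every channel outside this family is polynomially worse.

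We have not optimized the logarithmic factors. For fixed $L$ and $\mathrm{OPT}$ proportional to $T$, they exceed the single logarithm of Bacchiocchi et al. [2025]. The classification assumes a known channel that does not depend on the price or the round, and its constants depend on that channel. Unknown channels, and bounds in terms of $\mathrm{OPT}$ for noisy channels, remain to be studied.

## References

F. Bacchiocchi, M. Castiglioni, R. Colomboni, and A. Marchesi. Online bilateral trade with minimal feedback: Don't waste seller's time. *NeurIPS*, 2025.

F. Bacchiocchi, M. Castiglioni, A. Lunghi, and A. Marchesi. Support-dependent regret rates for profit maximization in multilateral trade. arXiv:2610.08611, 2026.

F. Bachoc, T. Cesari, and R. Colomboni. From fairness to efficiency in repeated bilateral trade. arXiv:2610.35141, 2026.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

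M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. *STOC*, 2024.

A. Blum and J. Hartline. Near-optimal online auctions. *SODA*, 2005.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Bilateral trade: A regret minimization perspective. *Mathematics of Operations Research*, 2024a.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Regret analysis of bilateral trade with a smoothed adversary. *JMLR*, 2024b.

H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. *ICALP*, 2026.

R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, and S. Turchetta. Fixed price approximability of the optimal gain from trade. *WINE*, 2017.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

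M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

Y. Jin. Tight regret bounds for bilateral trade under semi feedback. arXiv:2601.16412, 2026.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

V. Lemaire and G. Pagès. Multilevel Richardson–Romberg extrapolation. *Bernoulli*, 2017.

R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

## Omitted Proofs

### Proof of Lemma 2

A uniform price produces a trade with probability $\int FG=\Phi$. There are at most $T$ calibration rounds and at most $T$ measurements, and each measurement uses fresh data. Thus (5) and a union bound handle $\mathcal E_1$ and $\mathcal E_3$.

For $\mathcal E_2$, condition on calibration. We may assume $n\le T$, since otherwise exploration does not finish. Sellers are independent of buyers, so we may attach in advance an independent seller valuation to each price drawn by a sweep. This defines $\hat C_N(p)$ whether or not $p$ is covered, with $N\hat C_N(p)\sim\mathrm{Bin}(N,C(p))$. Similarly, $n\hat A(p)\sim\mathrm{Bin}(n,A(p))$.

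Partition $[0,1]$ into at most $\lceil\sqrt N\rceil$ intervals on which $\sqrt C$ varies by at most $1/\sqrt N$. Apply (5) at the endpoints and use the monotonicity of $C$ and $\hat C_N$. Treat $A$ in the same way. Except with probability $O(1/T)$, for every $N$ and at every price,
$$|\sqrt{\hat C_N}-\sqrt C|\le2\sqrt{\Lambda/N},\qquad|\sqrt{\hat A}-\sqrt A|\le2\sqrt{\Lambda/n}\le2\varepsilon.$$

For each sweep size $N\ge\Lambda$, let $p_N$ be the largest price with $nG(p_N)\ge N$. Draw the sweep's $4n$ potential buyers in advance. By (5), except with probability $2e^{-\Lambda}$, at least $(2\sqrt N-\sqrt\Lambda)^2\ge N$ of them have valuation at least $p_N$. Until $p_N$ is covered, each such buyer yields a recorded answer. Hence, except with probability $O(1/T)$, every sweep of size $N\ge\Lambda$ covers $[0,p_N]$.

Now fix $p$. If $nG(p)<2\Lambda$, then $\sqrt{G(p)}\le\sqrt2\,\varepsilon$, which suffices because $\hat C,C\in[0,1]$. Otherwise, the sweep with $nG(p)/2<N\le nG(p)$ covers $p$. The sweep defining $\hat C(p)$ is at least as large, so
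$$\sqrt{G(p)}\,\big|\sqrt{\hat C(p)}-\sqrt{C(p)}\big|\le2\sqrt{2\Lambda/n}\le3\varepsilon.\qquad∎$$

### Proof of Lemma 3

Suppose calibration uses $m$ rounds. It sees at most $4\Lambda+1\le5\Lambda$ trades, so $\mathcal E_1$ gives $\sqrt{m\Phi}\le(\sqrt5+1)\sqrt\Lambda$. Its regret is at most $m\Phi\le11\Lambda$.

If calibration finishes, then $\sqrt{\Lambda/m}\le\sqrt{\hat w}/2$. Hence $\hat w/4\le\Phi\le9\hat w/4$, and $g^\star\le\Phi\le\gamma\le9\Phi$. Integrating by parts and using $GC\le g^\star$,
$$\Phi=-\int_0^1CG'\le\int_0^1\min\{1,g^\star/y\}\,dy=g^\star\ln(e/g^\star)\le\Lambda g^\star.$$

Consider a measurement in stage $j$, and suppress the price. By $\mathcal E_3$,
$$\sqrt G\,|\sqrt{\hat x}-\sqrt F|\le\sqrt{\hat x}\,|\sqrt G-\sqrt{\hat y}|+|\sqrt{\hat x\hat y}-\sqrt{FG}|\le2\delta_j.$$
Together with $\mathcal E_2$, $A\le G$ and $\varepsilon\le\delta_j$, this gives
$$|\sqrt{\hat x\hat A}-\sqrt{FA}|\le|\sqrt{\hat A}-\sqrt A|+\sqrt A\,|\sqrt{\hat x}-\sqrt F|\le4\delta_j,$$
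$$|\sqrt{\hat y\hat C}-\sqrt{GC}|\le|\sqrt{\hat y}-\sqrt G|+\sqrt G\,|\sqrt{\hat C}-\sqrt C|\le4\delta_j.$$
Since $h$ is the Euclidean norm of $(\sqrt{FA},\sqrt{GC})$, we get $|\hat h-h|\le6\delta_j$. As $\Psi$ is $1$-Lipschitz, $|\hat\tau-\tau|\le8\delta_j$. ∎

### Proof of Lemma 4

Write $s=(x,y)$ and $s'=(x',y')$. Since $|w_z(s)-w_z(s')|\le2d$, each fixed $\phi\in V$ satisfies $|\phi(s)-\phi(s')|\lesssim d$. Claim 1 follows whenever $\|s-s'\|_\infty\lesssim d$.

*Rank four, or $a=b=0$.* Here $x,y\in V$, so $\|s-s'\|_\infty\lesssim d$.

*Exactly one of $a,b$ is zero.* By symmetry take $b=0$. Then $y$, $u$ and $xu$ belong to $V$. Hence $|y-y'|\lesssim d$ and
$$|u(s')||x-x'|\le|xu(s)-x'u(s')|+|u(s)-u(s')|\lesssim d.$$
If $\ell$ is empty, $|u|$ is bounded below, so $\|s-s'\|_\infty\lesssim d$. If $\ell$ is the edge $y=0$, then $u(s')=ay'$, which gives claim 1 with $\kappa=0$.

*Both $a,b$ are nonzero.* The functions $v$ and
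$$u^2-v^2=4abxy-2bcx-2acy+c^2$$
belong to $V$. This proves claim 3. If $\ell$ is empty or a corner, normalize so that $u\ge0$ on the square. Then $|u(s)-u(s')|(u(s)+u(s'))\lesssim d$. Since $(u,v)$ are affine coordinates,
$$\|s-s'\|_\infty\lesssim\sqrt d,\qquad(u(s)+u(s'))\|s-s'\|_\infty\lesssim d.$$
This proves claim 2, and claim 1 for empty $\ell$. It also proves claim 1 for $\ell=\{(0,0)\}$, where $x'+y'\lesssim u(s')$.

It remains to treat a critical corner $(x^\circ,y^\circ)$ that is not noisy. Put $\xi=b(x-x^\circ)$ and $\zeta=a(y-y^\circ)$. Both are nonnegative on the square, $u=\xi+\zeta$, and $V=\operatorname{span}\{1,\xi-\zeta,\xi\zeta\}$.

Some $w_z$ vanishes at the corner, so $w_z=\lambda(\xi-\zeta)+\lambda'\xi\zeta$. Nonnegativity on the two adjacent edges forces $\lambda=0$, and then $\lambda'>0$. By the definition of $d$, the function $\sqrt{\xi\zeta}$ changes by $O(d)$ between $s$ and $s'$. The same is then true of $u=\|(\xi-\zeta,2\sqrt{\xi\zeta})\|_2$. Hence $\|s-s'\|_\infty\lesssim d$. ∎

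### Proof of Lemma 5

Give each block its own infinite stream of independent signals. At most $T$ blocks begin within the horizon, and each uses at most $T$ rounds. By (5), the true state leaves one of their confidence sets with probability at most $2|\mathcal Z|T^2e^{-\Lambda}\le2/T$.

To prove (6), run all exploration probes on their streams, ignoring the horizon. Whenever a probe fails to stop or returns an inaccurate state, replace its output by the true state. Let $\tilde C$ be the resulting estimator. It equals $\hat C$ whenever exploration finishes and no confidence set fails. Its summands are independent.

Fix a grid price $p$ and put $\omega_j=\min\{\delta_j/G(p),\delta_j^\kappa\}$. Then $\omega_0=1$ and $\omega_j\le2^{J-j}\omega_J$. At a price $q\le p$ we have $G(q)\ge G(p)$, so a modified probe of accuracy $\delta_j$ estimates $F(q)$ to within $\omega_j$. Each summand of level $j$ is therefore at most $3\cdot2^{J-j}\omega_J/n_j$ in absolute value.

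The law of a modified probe depends only on its price and accuracy. The expectations of the levels thus telescope, giving $|\mathbb E\tilde C(p)-C(p)|\le\omega_J$. By Hoeffding's inequality,
$$\mathbb P\big[|\tilde C(p)-\mathbb E\tilde C(p)|>\omega_J\big]\le2\exp\Big(-\frac1{18\sum_j4^{J-j}/n_j}\Big)\le2e^{-\Lambda}.$$
The proof for $\hat A$ is symmetric, using $F(q)\ge F(p)$ for $q\ge p$. A union bound over the grid concludes. ∎

### Proof of Lemma 6

*The instances.* Define
$$\bar x=\frac{1+x^+}2,\quad\beta=\frac{1-\bar x}7,\quad M=\mu+\frac{x^-+x^++2\bar x}{14},\quad\bar y=\frac{y^+M}{M+\beta},\quad\sigma=y^+-\bar y.$$
Since $0\le\mu\le1/7$, we have $\beta\le1/14\le M\le1$. Thus $\bar y\ge y^+/2$ and
$$\sigma\ge\sigma M=\beta\bar y\ge2\rho.$$
Let $t_i=i/7$. Extend each window path to an instance in $\mathcal D_7$ by interpolating the following values linearly outside $I=[t_2,t_3]$.

| $p$ | $t_0$ | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ | $t_7$ |
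|---|---|---|---|---|---|---|---|---|
| $F$ | $0$ | $0$ | $x^-$ | $x^+$ | $\bar x$ | $\bar x$ | $1$ | $1$ |
| $G$ | $1$ | $y^-$ | $y^-$ | $y^+$ | $y^+$ | $\bar y$ | $\bar y$ | $0$ |

These instances satisfy $g\le FG\le y^-$.

*The gaps.* By (1), $g$ rises on $[t_3,t_4]$ and $[t_5,t_6]$, and falls on $[t_4,t_5]$ and $[t_6,t_7]$. The average of $A$ on $[t_5,t_6]$ is $\bar y/7$, so the rise there is $\beta\bar y$. The average of $C$ on $[t_4,t_5]$ is $M-\mu+\int_I\pi_1$. Therefore
$$g(t_6)-g(t_4)=\sigma\Big(\mu-\int_I\pi_1\Big).$$
Since $A$ is nonincreasing and $\bar x-x^+=1-\bar x$, we also have $g(t_4)-g(t_3)\ge\beta\bar y\ge2\rho$. For $p\le t_3$, (1) and $C=0$ on $[0,t_1]$ give $g(p)\le g(t_3)+y^--y^+\le g(t_4)-\rho$.

Hence $\Delta\ge\rho$ on $I$. Moreover, $\Delta\ge2\rho\eta$ on $[0,t_5]$ for paths in $\Gamma_-$, and on $(t_5,1]$ for paths in $\Gamma_+$.

*The test.* Let $R$ be the algorithm's largest regret on these instances. We may assume $R\le\rho\eta T/10$. Put $n=\lfloor10R/\rho\rfloor$, and interrupt the algorithm just before its $(n+1)$-st price in $I$. Let $E$ be the event that it is not interrupted and that more than half of its prices exceed $t_5$.

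By Markov's inequality, an interruption has probability at most $1/10$. So does spending at least half of the rounds on the side of $t_5$ where $\Delta\ge2\rho\eta$. Thus $\mathbb P_\pi[E]\ge0.8$ on $\Gamma_-$ and $\mathbb P_\pi[E]\le0.1$ on $\Gamma_+$.

Let $\bar{\mathbb P}$ be the law of the interrupted interaction when the signals in $I$ follow $w(\bar s(p))$ and the other signals are unchanged. This law need not come from an instance. By the chain rule, the average of $\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_\pi)$ over either family is at most $n\iota$. Pinsker's and Jensen's inequalities give $0.7\le2\sqrt{n\iota/2}$. This is impossible if $\iota=0$, and otherwise implies $R\ge\rho/(50\iota)$. ∎

### Proof of Theorem 3

Split $I$ into $3K$ equal cells. A *ramp* stays at $s^-$ until one cell, moves linearly to $s^+$ across that cell, and then stays at $s^+$. Let $\Gamma_+$ consist of the ramps in the first $K$ cells and $\Gamma_-$ of those in the last $K$. These are window paths if $\|s^+-s^-\|_\infty\le1/(3K)$. They satisfy the integral condition of Lemma 6 with
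$$\mu=(x^-+x^+)/14,\qquad\eta=(x^+-x^-)/42.$$
Unless stated otherwise, we use these families with $K=1$ and $\bar s\equiv s^-$.

**Part (i).** Take $s^-=(1/2,\theta)$ and $s^+=(1/2+\varepsilon,\theta)$, with $\varepsilon=(\theta T)^{-1/3}/4$. Then $\rho\ge\theta/224$. In the window, the seller is consulted with probability $\theta$, so we may take $\iota=6\theta\varepsilon^2$. Lemma 6 gives an instance with $g^\star\le\theta$ and
$$R_T\gtrsim\min\{\theta\varepsilon T,\varepsilon^{-2}\}\gtrsim(\theta T)^{2/3}.$$

**Part (ii).** The reflection $(S,B,p)\mapsto(1-B,1-S,1-p)$ preserves the problem and exchanges $x$ and $y$, so we omit mirrored cases. Near an interior state or a noisy corner, all $w_z$ are bounded away from zero. There,
$$\mathrm{KL}(w(s)\|w(s'))\le\sum_z\frac{(w_z(s)-w_z(s'))^2}{w_z(s')}\lesssim\|w(s)-w(s')\|_\infty^2.\tag{9}$$
Whenever $(a,b)\ne0$, scale so that $\max\{|a|,|b|\}=1$. In each application of Lemma 6 below, $\rho$ is bounded away from zero, and $y^--y^+\le\rho$ once $\varepsilon$ is small enough.

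*Exponent $2/3$.* Take $s^-=(1/2,1/2)$ and $s^+=(1/2+\varepsilon,1/2)$. By (9), $\iota\lesssim\varepsilon^2$. Apply Lemma 6 with $\varepsilon=T^{-1/3}$.

*Exponent $4/5$.* Let the critical corner be $(0,1)$, so that we may take $a>0>b$. Set $s^-=(0,1)$ and $s^+=s^-+\varepsilon(a,b)$. By (4), $w$ varies by $O(\varepsilon^2)$ along this segment, so $\iota\lesssim\varepsilon^4$. Apply Lemma 6 with $\varepsilon=T^{-1/5}$.

*Exponent $5/6$.* Take $a>0>b$ and a point $s_0\in\ell$ in the open square. Let $K=\lceil T^{1/6}\rceil$, $\varepsilon=1/(6K)$ and $s^\pm=s_0\pm\varepsilon(a,b)$. By (4), $w(s^+)=w(s^-)$, and $w$ varies by $O(\varepsilon^2)$ between these states. At any given price, at most one ramp of each family has a signal distribution different from $w(s^-)$. Hence $\iota\lesssim\varepsilon^4/K\lesssim\varepsilon^5$, and Lemma 6 gives $\Omega(T^{5/6})$.

*Exponent $1$.* It suffices to obtain $\iota=0$ with a constant $\eta>0$. There are three cases.

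- Suppose $\ell$ lies on $y=\theta$ with $\theta\in(0,1]$. Then $b=0$, and (4) shows that $w$ is constant on $\ell$. Take $s^-=(1/3,\theta)$ and $s^+=(2/3,\theta)$.
- Suppose $\ell$ is a segment of negative slope, and take $a,b>0$. Choose $s^-\in\ell$ in the open square, and let $s^+=s^-+\varepsilon(a,-b)\in\ell$ for a small constant $\varepsilon$. Let $\pi_+$ move first horizontally and then vertically, and let $\pi_-$ use the opposite order. Each move takes half of the window at constant speed. At every price, $\pi_+=\pi_-+t(a,b)$ for some $t\in[0,\varepsilon]$ with $u(\pi_-)=-tab$. Thus $w(\pi_+)=w(\pi_-)$ by (4). Use $\Gamma_\pm=\{\pi_\pm\}$, $\bar s=\pi_-$ and $\eta=\varepsilon a/28$.
- Suppose $V\subseteq\operatorname{span}\{1,\phi\}$, and let $\phi_x,\phi_y$ be the partial derivatives of $\phi$ at $(1/2,1/2)$. If $\phi_x\phi_y\le0$, choose $a,b\ge0$, not both zero, with $a\phi_x+b\phi_y=0$, and set $c=(a+b)/2$. Then (4) holds on $V$, and the line $u=0$ passes through the center. One of the two preceding constructions applies, since they use only (4). If $\phi_x\phi_y>0$, the level set of $\phi$ through the center is locally the graph of a smooth decreasing function $y=\chi(x)$. Use ramps from $1/2$ to $1/2+\varepsilon$ for $x$, with $y=\chi(x)$ and a small constant $\varepsilon$. Then $w$ is constant along both paths.

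*Exponent $3/4$.* Here we use a different pair of instances. Take $a,b>0$ and $\varepsilon=T^{-1/4}\le1/2$, and interpolate the following states linearly.

| $p$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| instance 0 | $(0,1)$ | $(1-\varepsilon a,1)$ | $(1,1)$ | $(1,1-\varepsilon b)$ | $(1,0)$ |
| instance 1 | $(0,1)$ | $(1-\varepsilon a,1)$ | $(1-\varepsilon a,1-\varepsilon b)$ | $(1,1-\varepsilon b)$ | $(1,0)$ |

Both instances lie in $\mathcal D_4$, and they agree outside $[1/4,3/4]$. Inside this interval, their states are within $\varepsilon$ of the critical corner $(1,1)$ and differ by $t(a,b)$ with $0\le t\le\varepsilon$. By (4), (9) and the chain rule, the laws of the whole interaction satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim T\varepsilon^4=1$.

On $[1/4,3/4]$, both instances have $A,C\ge1/16$, so $|g'|\ge\lambda:=\varepsilon\min\{a,b\}/4$ almost everywhere. In instance 0, $g$ rises on $[0,1/2]$ and falls on $[1/2,1]$. Hence $\Delta_0(p)\ge\lambda/8$ when $|p-1/2|\ge1/8$. In instance 1, $g$ falls on $[1/4,1/2]$ and rises on $[1/2,3/4]$. Hence $\Delta_1(p)\ge\lambda/8$ when $|p-1/2|\le1/8$.

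Thus $\Delta_0+\Delta_1\ge\lambda/8$ everywhere. By the Bretagnolle–Huber inequality, the regrets on the two instances sum to at least
$$\frac{\lambda T}8\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\frac{\lambda T}{16}\,e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}\gtrsim T^{3/4}.\qquad∎$$
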